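# Tight Approximability of Offline Network Flow Deadline Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Network flows with deadlines compete for link capacity, and an operator who controls their rates wants to complete as many as possible on time. Gushchin, Tseng and Tang proved that the offline problem with fixed routes has no constant-ratio approximation unless P=NP. This article determines the best possible ratio up to an absolute constant. Suppose that every route has at most $H$ links, whose capacities lie in at most $\kappa\le H$ classes of the form $[2^g,2^{g+1})$. We give a deterministic polynomial-time $O(H\kappa)$-approximation. It allows arbitrary release times, deadlines and nonnegative weights, and it needs neither extra capacity nor slack in the deadlines. We also prove that, for every sufficiently large fixed $H$ and every $\kappa\le H$, a deterministic polynomial-time algorithm must have ratio $\Omega(H\kappa)$ unless P=NP, even for unit weights. The lower bound multiplies the known linear hardness of set packing by a further factor $\kappa$. For unrestricted capacities the approximation threshold is therefore $\Theta(H^2)$, although $O(H)$ is achievable when all flows share one time window or all links have the same capacity.**

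## I. Introduction

Many data center transfers are useful only if they finish by a deadline. Transport designs such as D³ [2] and pFabric [3] reserve bandwidth or prioritize packets with this in mind. Gushchin, Tseng and Tang [1] stated the underlying optimization problem: given the route, release time, size and deadline of every flow, choose the sending rates so that the largest number of deadlines is met. Their main result [1, Proposition 2] is that no polynomial-time algorithm has a constant approximation ratio unless P=NP. They also proposed algorithms based on linear programming and evaluated them by simulation.

The routes in the reduction of [1] grow with the degrees of an input graph, whereas routes in a data center are short. It is thus natural to ask how the difficulty depends on the maximum number $H$ of links on a route.

Several earlier works bear on this question. With one link and unit weights, the problem is solved exactly by Lawler's algorithm [4]. For jobs with bounded processing rates on one shared resource, the guarantees in [5], [6] require slack in the deadlines. So do the constant ratios for general profits in the related preemptive model of [7]. If all flows have the same release time and the same deadline, the problem becomes a packing program with at most $H$ nonzero entries per column. Such programs have an $O(H)$-approximation [8], and ratio $2H$ is attainable in our case [9]. On the negative side, the problem contains $k$-set packing with $k=\Theta(H)$. The hardness factor for set packing was raised from $\Omega(k/\log k)$ [10] to $\Omega(k)$ by Lee, Svensson and Thiery [11], assuming NP $\not\subseteq$ BPP. Hu et al. [12] recently obtained $\Omega(k)$ assuming only P $\ne$ NP. To our knowledge, the best lower bound for flow deadline scheduling was therefore linear in $H$, and no ratio depending on $H$ alone was known for general release times and deadlines.

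We show that the correct order is quadratic. More precisely, let $\kappa$ bound the number of capacity classes on a route, where a class is an interval $[2^g,2^{g+1})$. For the offline problem with fixed routes we prove the following.

* Unless P=NP, every deterministic polynomial-time algorithm has ratio $\Omega(H\kappa)$, for each sufficiently large fixed $H$ and each $\kappa\le H$ (Proposition 1). The proof uses the set packing theorem of the preprint [12]. Using [11] in its place gives the same bound under NP $\not\subseteq$ BPP.
* A deterministic polynomial-time algorithm has ratio $O(H\kappa)$, even with weights (Proposition 2).

Taking $\kappa=H$ gives the threshold $\Theta(H^2)$. The factor $\kappa$ comes from one kind of conflict: a slow, long flow that occupies a small part of a link can exclude many fast, short flows that each need the whole link. The reduction exploits this conflict, and the algorithm removes it at a cost of $O(\kappa)$.

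Section II fixes the model. Section III proves the lower bound and introduces a linear relaxation. Section IV rounds that relaxation, and Section V concludes.

## II. Problem Formulation

Subsection II-A recalls the offline model of [1], with weights added. Subsection II-B defines the objective and the two parameters.

### A. Problem Setup

The network is a directed graph in which link $e$ has capacity $c(e)>0$. There are $n$ flows. Flow $i$ has a route $P_i$ (a simple path), a size $s_i>0$, a weight $w_i\ge0$, a release time $r_i$ and a deadline $d_i>r_i$. All data are rational and known in advance. We write

$$I_i=[r_i,d_i),\qquad L_i=d_i-r_i,\qquad c_i=\min_{e\in P_i}c(e)$$

for the **lifespan** of the flow, its length, and the bottleneck capacity. A flow with $s_i>c_iL_i$ can never finish on time, so we discard such flows.

A rate control gives each flow a measurable rate $x_i(t)\ge0$ that vanishes outside $I_i$. It is feasible if

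$$\sum_{i:\,e\in P_i}x_i(t)\le c(e)\qquad\text{for all } e \text{ and } t.$$

Flow $i$ is **satisfied** if $\int x_i(t)\,dt\ge s_i$.

### B. Optimization Problem Formulation

Let OPT be the largest total weight of flows satisfied by a feasible control. The objective of [1] is the case $w_i=1$. An algorithm has ratio $\lambda$ if it always returns a feasible control that satisfies weight at least $\mathrm{OPT}/\lambda$.

The release times and deadlines cut the time axis into fewer than $2n$ **elementary intervals**. Averaging the rates over each of them preserves feasibility and the amounts sent [1, Proposition 1]. Controls may therefore be taken constant on these intervals.

Throughout, $H$ and $\kappa\le H$ are integers such that

$$|P_i|\le H,\qquad \bigl|\{\lfloor\log_2c(e)\rfloor : e\in P_i\}\bigr|\le\kappa\qquad\text{for all } i.$$

For a set of times $A$, we write $|A|$ for its measure.

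## III. Analysis

Subsection III-A states the lower bound and constructs the hard instances. Subsection III-B bounds the number of deadlines that can be met in them, and subsection III-C completes the proof. Subsection III-D presents the relaxation used by the algorithm.

### A. NP-hardness

**Proposition 1.** *There are absolute constants $\delta>0$ and $H_0$ such that the following holds for all fixed integers $H\ge H_0$ and $1\le\kappa\le H$. Unless P=NP, no deterministic polynomial-time algorithm has ratio $\delta H\kappa$. This is true even for unit weights, for networks with at most $\kappa$ distinct capacities, and for flows with $s_i=c_iL_i$.*

We use two known results. In $k$-set packing, the input is a family $\mathcal X$ of nonempty sets of size at most $k$. A packing is a subfamily of pairwise disjoint sets, and $\nu(\mathcal X)$ is the largest size of a packing.

**Fact 1** (Håstad [13]). *For every language in NP there is a polynomial-time map from inputs to CNF formulas with three literals per clause, with the following property. Members of the language give satisfiable formulas. Non-members give formulas in which every assignment satisfies at most $9/10$ of the clauses.*

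We call a formula of either kind a **gap formula**.

**Fact 2** (Hu et al. [12, Theorem 28]). *For every sufficiently large fixed $k$, unless P=NP, no deterministic polynomial-time algorithm always finds a packing of size at least $13\nu(\mathcal X)/k$.*

The factor proved in [12] is $(1-\varepsilon)k/8$, which is stronger. Under NP $\not\subseteq$ BPP, Fact 2 already follows from [11, Theorem 1.1].

Fix integers $1\le\kappa\le k$ with $k\ge13$ and $k^2\le e^{k/20}$. Take a gap formula $\varphi$ with $\mu$ clauses, a $k$-set packing instance $\mathcal X$, and an integer $1\le\theta\le|\mathcal X|$. We build a flow instance $\mathcal N(\varphi,\mathcal X,\theta)$.

The instance has $\kappa$ tiers of flows, and higher tiers are faster and shorter. Flows of lower tiers write truth values into memory cells by occupying links, and flows of higher tiers must agree with what is written. If $\varphi$ is satisfiable, all tiers can agree. Otherwise a tier can do well only when many of its cells are left blank, and leaving them blank is costly for every lower tier. Representing satisfying assignments of local tests as competing choices goes back to [14]. Geometrically growing capacities were used for the hardness of unsplittable flow in [15].

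*1) Tiers and slots.* Define

$$M_{\kappa+1}=1,\qquad M_\kappa=\theta(3\kappa\mu)^k,\qquad M_h=M_{h+1}^{k+1}\quad(1\le h<\kappa).$$

The rate of tier $h$ is $R_h=(\kappa M_1)^{h-1}$.

The interval $[0,1)$ is the only **slot** of tier 0. For $h=1,\dots,\kappa$, cut each slot of tier $h-1$ into $M_h^k$ equal half-open slots of tier $h$. Index these by the vectors $\sigma\in\mathbb Z_{M_h}^k$. Each slot of tier $h$ has $M_h$ **requests**, numbered by $u\in\mathbb Z_{M_h}$. By the recursion for $M_h$, every tier has the same number of requests:

$$M_h\prod_{g=1}^hM_g^k=M_1^{k+1}=:N.$$

In particular, a slot of tier $h$ has length $M_h/N$.

*2) Cells.* For each tier $h$, position $q\in\{1,\dots,k\}$, variable $v$ and index $m\in\mathbb Z_{M_h}$, create a **cell** $(h,q,v,m)$. A cell consists of two links of capacity $R_h$, called link 0 and link 1.

*3) Bundles.* A **probe** of tier $h$ is a tuple $(C,o,g,m)$, where $C$ is a clause, $o\in\{1,2,3\}$, $g\in\{1,\dots,\kappa\}$ and $m\in\mathbb Z_{M_{h+1}}$. Let $v(C,o)$ be the variable of the $o$-th literal of $C$. A **type** is a $k$-tuple of probes, so tier $h$ has $(3\kappa\mu M_{h+1})^k$ types.

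The number $\theta(3\kappa\mu M_{h+1})^k=M_\kappa M_{h+1}^k$ divides $M_h$. We can therefore split the requests of a slot into **bundles** of $\theta$ requests and give each bundle a type, so that all types occur equally often. Use the same split and the same types in every slot of tier $h$.

Each bundle of tier $h$ gets its own link of capacity $R_h$ for every element of the ground set of $\mathcal X$. Each request of tier $h$ gets a private link of capacity $R_h$.

*4) Flows.* Consider request $u$ in a slot of tier $h$ with index $\sigma$. Let its bundle have type $(C_q,o_q,g_q,m_q)_{q=1}^k$. Create one flow for every choice of a set $X\in\mathcal X$ and of assignments $\tau_1,\dots,\tau_k$, where $\tau_q$ assigns the variables of $C_q$ and satisfies $C_q$. The flow uses the following links:

* the private link of the request;
* the links of the bundle for the elements of $X$;
* for each $q$ and each variable $v$ of $C_q$, link $\tau_q(v)$ of the cell $(h,q,v,u+\sigma_q)$;
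* for each $q$ with $g_q>h$, link $1-\tau_q(v)$ of the cell $(g_q,q,v,m_q\bmod M_{g_q})$, where $v=v(C_q,o_q)$.

We say that the flow **reads** the cells in the third item and **writes** to the cells in the fourth. The cells written to depend only on the bundle, and we call them its **targets**. The lifespan of the flow is the slot, its size is $R_h$ times the slot length, and its weight is 1.

*5) Routes.* All links created so far are vertex-disjoint, and each flow uses at most $5k+1$ of them. Give each flow its own source and destination. Join these to its first and last links by one new link each, and join consecutive links by a new two-link path. The new links have capacity $R_h$ and belong to this flow alone. Every route is then a simple path with at most $15k+3$ links, and the only capacities are $R_1,\dots,R_\kappa$.

For fixed $k$, the construction takes polynomial time. A flow of tier $h$ has bottleneck $R_h$, so $s_i=c_iL_i$. It is satisfied exactly when it is sent at rate $R_h$ almost everywhere in its slot.

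### B. Satisfied Deadlines in the Constructed Instance

**Lemma 1.** *If $\varphi$ is satisfiable and $\nu(\mathcal X)\ge\theta$, then some feasible control satisfies $\kappa N$ flows.*

*Proof:* Fix a satisfying assignment $\tau$ and a packing of $\theta$ sets. In each bundle, give a different set of the packing to each request. For each request, send the flow given by that set and by the restrictions of $\tau$.

Private links, bundle links and joining links carry at most one chosen flow. Consider a cell $(h,q,v,m)$. Its link $\tau(v)$ is used only for reading. During a tier-$h$ slot with index $\sigma$, only the request $u=m-\sigma_q$ can read this cell, so the load is at most $R_h$. Its link $1-\tau(v)$ is used only for writing. The load there is at most $\sum_{g<h}M_gR_g\le R_h$. Hence the control is feasible, and it satisfies one flow for each of the $\kappa N$ requests. ■

In any feasible control, each request has at most one satisfied flow, because of its private link. The sets $X$ of the satisfied flows in one bundle form a packing, because of the bundle links.

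**Lemma 2.** *Suppose that the gap formula $\varphi$ is unsatisfiable. If a feasible control satisfies at most $13\theta/k$ flows in each bundle, then it satisfies at most $806N/k$ flows in total.*

*Proof:* Let $\alpha_h(t)$ be the fraction of requests in the tier-$h$ slot containing $t$ that have a satisfied flow. The total number of satisfied flows is

$$N\sum_{h=1}^{\kappa}\int_0^1\alpha_h(t)\,dt. \tag{1}$$

Call a cell **blank** at time $t$ if no satisfied flow whose lifespan contains $t$ writes to it. Let $\beta_{h,q}(t)$ be the probability that the cell $(h,q,v(C,o),m)$ is blank at $t$, where $C$, $o$ and $m\in\mathbb Z_{M_h}$ are independent and uniform. Put $\beta_h=\frac1k\sum_q\beta_{h,q}$. Only lower tiers write to cells of tier $h$, so these functions are constant on each slot of tier $h-1$.

*Step 1: blank cells limit the lower tiers.* Fix $h$ and $t$. A bundle that contains a satisfied flow has no blank target during its slot. Choose a uniformly random bundle in the tier-$h$ slot containing $t$. Its $k$ probes are independent and uniform. For $g>h$ the number $M_g$ divides $M_{h+1}$, so $m_q\bmod M_g$ is uniform. Thus probe $q$ gives a blank target with probability $\frac1\kappa\sum_{g>h}\beta_{g,q}(t)$.

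At most a fraction $13/k$ of the requests in any bundle have a satisfied flow. Since $k\ge\kappa$, we obtain

$$\alpha_h(t)\le\frac{13}k\prod_{q=1}^k\Bigl(1-\frac1\kappa\sum_{g>h}\beta_{g,q}(t)\Bigr)\le\frac{13}k\exp\Bigl(-\sum_{g>h}\beta_g(t)\Bigr). \tag{2}$$

Call tier $h$ **open** at time $t$ if $\beta_h(t)>1/60$. The $j$-th highest open tier has $j-1$ open tiers above it. By (2), for every $t$,

$$\sum_{h\text{ open at }t}\alpha_h(t)\le\frac{13}k\sum_{j\ge0}e^{-j/60}\le\frac{13\cdot61}{k}. \tag{3}$$

*Step 2: a tier that is not open achieves little.* Let $J$ be a slot of tier $h-1$ on which $\beta_h\le1/60$. Every non-blank cell of tier $h$ has a link $b$ that carries a positive load from a lower tier almost everywhere in $J$. A satisfied flow of tier $h$ needs the whole capacity of each link it reads, so within $J$ it cannot use link $b$. Give such a cell the **value** $1-b$, choosing one $b$ if both links are loaded. Give blank cells arbitrary values.

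Choose independently and uniformly a tier-$h$ slot $\sigma$ in $J$ and a request number $u$. The probability that this request has a satisfied flow is the average of $\alpha_h$ over $J$. If it has one, then for every $q$ the following event $E_q$ occurs: among the cells $(h,q,v,u+\sigma_q)$ with $v$ a variable of $C_q$, either some cell is blank or the values satisfy $C_q$.

The clauses $C_1,\dots,C_k$ are determined by $u$, and they are independent and uniform. Given $u$, the indices $u+\sigma_q$ are independent and uniform. Hence the $k$ clauses and the $k$ indices are mutually independent, and so are the events $E_q$.

For each fixed index $m$, the values of the cells $(h,q,v,m)$ form an assignment to all variables $v$. This assignment satisfies at most $9/10$ of the clauses. A union bound over the three literals gives $\Pr[E_q]\le9/10+3\beta_{h,q}$. Therefore

$$\frac1{|J|}\int_J\alpha_h(t)\,dt\le\prod_{q=1}^k\Bigl(1-\frac1{10}+3\beta_{h,q}\Bigr)\le e^{-k/10+3k\beta_h}\le e^{-k/20}. \tag{4}$$

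Split each integral in (1) according to whether the tier is open. By (3) and (4), the number of satisfied flows is at most

$$N\Bigl(\frac{793}k+\kappa e^{-k/20}\Bigr)\le\frac{806N}k.\qquad■$$

### C. Proof of Proposition 1

*Proof:* First let $k$ be sufficiently large and let $\kappa\le k$. Suppose that a deterministic polynomial-time algorithm has ratio $\lambda<\kappa k/806$ on the instances $\mathcal N(\varphi,\mathcal X,\theta)$. We use it to contradict Fact 2.

Call a run on such an instance **successful** if it satisfies more than $806N/k$ flows, where $N$ is the parameter of that instance. The two lemmas give the following.

(a) If $\varphi$ is satisfiable and $\nu(\mathcal X)\ge\theta$, the run is successful.

(b) If the run is successful, then some bundle of its output yields a packing with more than $13\theta/k$ sets, or else $\varphi$ is satisfiable.

Let $\mathcal X=\{X_1,\dots,X_p\}$, and suppose for the moment that $\theta=\nu(\mathcal X)$. For a binary string $\omega$ of length at most $p$, consider the statement that some packing of exactly $\theta$ sets has an indicator vector beginning with $\omega$. This is an NP statement about $(\mathcal X,\theta,\omega)$. Let $\varphi_\omega$ be its gap formula from Fact 1.

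Start with the empty string $\omega$, for which $\varphi_\omega$ is satisfiable. While $\omega$ has length less than $p$, run the algorithm on both $\mathcal N(\varphi_{\omega0},\mathcal X,\theta)$ and $\mathcal N(\varphi_{\omega1},\mathcal X,\theta)$. If either output yields a packing with more than $13\theta/k$ sets, stop and return that packing.

Otherwise, one of the two formulas is satisfiable, so by (a) at least one run is successful. By (b), the formula of every successful run is satisfiable. Append the bit of a successful run to $\omega$, which keeps $\varphi_\omega$ satisfiable. If $\omega$ reaches length $p$, it describes a packing of $\theta$ sets, and we return it.

Since $\nu(\mathcal X)$ is unknown, run this procedure for every $\theta=1,\dots,p$, abandoning a value of $\theta$ whenever neither run is successful. The largest packing returned has at least $13\nu(\mathcal X)/k$ sets. By Fact 2, P=NP.

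Now take $H$ large and any $\kappa\le H$. Apply the argument with $k=\lfloor(H-3)/15\rfloor\ge H/16$ and with $\min(\kappa,k)\ge\kappa/16$ tiers. The routes have at most $H$ links, and the network has at most $\kappa$ capacities. Every ratio below $H\kappa/(256\cdot806)$ is excluded, so $\delta=2^{-18}$ suffices. ■

### D. Linear Programming Approximation

The relaxation LPA of [1] maximizes the sum of the delivered fractions of the flows. Its value can be far above OPT even on one link.

**Example 1** (the gap of LPA is unbounded). *On a single link of unit capacity, let flow $i=1,\dots,n$ have lifespan $[0,2^i)$ and size $2^i$. Only one flow can be satisfied. Sending flow $i$ during $[2^{i-1},2^i)$ delivers half of every flow, so the value of LPA is at least $n/2$.*

We therefore also limit the rate of a flow in proportion to its delivered fraction $y_i$. Jain et al. [5] used a constraint of this kind for jobs with bounded parallelism. Each $x_i$ below vanishes outside $I_i$ and is constant on elementary intervals:

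$$\max\ \sum_iw_iy_i, \tag{5a}$$

$$\forall e,\ \forall t:\quad\sum_{i:\,e\in P_i}x_i(t)\le c(e), \tag{5b}$$

$$\forall i:\quad\int_{I_i}x_i(t)\,dt=s_iy_i,\qquad0\le y_i\le1, \tag{5c}$$

$$\forall i,\ \forall t:\quad0\le x_i(t)\le c_iy_i. \tag{5d}$$

This linear program has polynomial size. Let LP denote its optimal value. Given an optimal control, set $y_i=1$ for the satisfied flows and scale their rates down so that exactly $s_i$ is sent. Set $x_i$ and $y_i$ to zero for the other flows. This is a solution of (5), so $\mathrm{LP}\ge\mathrm{OPT}$.

## IV. Algorithmic Solutions

This section proves the matching upper bound.

**Proposition 2.** *For arbitrary lifespans, capacities and nonnegative weights, a deterministic algorithm finds a feasible rate control that satisfies weight at least*

$$\frac{\mathrm{LP}}{15360\,H\kappa}\ \ge\ \frac{\mathrm{OPT}}{15360\,H\kappa}.$$

*Its running time is polynomial in the input length, with $H$ and $\kappa$ part of the input.*

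Subsection IV-A measures the interference between flows. Subsection IV-B shows that a set with little interference can be scheduled, provided that no link mixes very large and very small rates. Subsection IV-C selects such a set.

The selection follows the sampling and alteration approach to sparse packing, including its distinction between large and small demands [8]. Letting a flow spend its laxity on shorter flows is familiar from single-machine scheduling [16]. The additional difficulty here is that a flow with almost no laxity needs all of its links at the same moments.

### A. Interference Between Flows

Fix an optimal solution $(x,y)$ of (5) and discard the flows with $y_i=0$. Number the remaining flows so that $L_1\le L_2\le\cdots$. Define the **nominal rate**, the **laxity** and the **core** of flow $i$ by

$$\rho_i=\min\Bigl\{c_i,\frac{2s_i}{L_i}\Bigr\},\qquad\ell_i=L_i-\frac{s_i}{\rho_i}\ge0,\qquad K_i=\Bigl\{t\in I_i:\ x_i(t)\ge\frac{y_i\rho_i}2\Bigr\}.$$

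A flow sent at rate $\rho_i$ is satisfied if it pauses for total time at most $\ell_i$. We claim that

$$\rho_iL_i\le2s_i\qquad\text{and}\qquad|I_i\setminus K_i|\le2\ell_i. \tag{6}$$

The first inequality is immediate. If $\rho_i=2s_i/L_i$, then $2\ell_i=L_i$ and the second is trivial. Otherwise $\rho_i=c_i$, and (5c) and (5d) give

$$s_iy_i\le y_i\rho_i\bigl(L_i-\tfrac12|I_i\setminus K_i|\bigr),$$

which is the second inequality.

Let $\hat I_j=[r_j-L_j,\ d_j+L_j)$ be the tripled lifespan of flow $j$. We define sets of flows $U_j$ and $D_i$, initially empty. For every pair $j<i$ with $I_i\cap I_j\ne\emptyset$:

* if $|K_i\cap\hat I_j|\ge L_j/2$, put $i$ into $U_j$;
* otherwise, put $j$ into $D_i$.

In the first case the shorter flow $j$ will have to leave room for $i$. In the second case the longer flow $i$ will pause when necessary.

For every such pair, $|I_i\cap\hat I_j|\ge L_j$. Indeed, either $I_i\subseteq\hat I_j$, or $I_i$ covers one of the two outer thirds of $\hat I_j$. Consequently,

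$$j\in D_i\quad\Longrightarrow\quad|(I_i\setminus K_i)\cap\hat I_j|>\frac{L_j}2=\frac{|\hat I_j|}6. \tag{7}$$

By (6) and (7), $D_i$ is empty when $\ell_i=0$.

**Lemma 3.** *For every flow $i$ and every link $e$,*

$$\sum_{j\in U_i:\,e\in P_j}y_j\rho_j\le12\,c(e),\qquad\sum_{j\in D_i:\,e\in P_j}y_j\rho_jL_j\le48\,c(e)\,\ell_i.$$

*Proof:* If $j\in U_i$, then $|K_j\cap\hat I_i|\ge L_i/2$, and so $\int_{\hat I_i}x_j\ge y_j\rho_jL_i/4$. By (5b), these integrals sum to at most $3L_ic(e)$ over the flows that use $e$. This proves the first bound.

For the second bound we use the standard covering argument for intervals. Let $W=\bigcup_{j\in D_i}\hat I_j$, and take a minimal subfamily of these intervals with the same union. No point lies in three of its members, since among three intervals with a common point one is covered by the other two. Summing (7) over the subfamily and applying (6) gives

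$$|W|\le6\cdot2\,|I_i\setminus K_i|\le24\,\ell_i.$$

For $j\in D_i$ we have $I_j\subseteq W$, so $y_j\rho_jL_j\le2y_js_j=2\int_Wx_j$. By (5b), the sum over the flows that use $e$ is at most $2c(e)|W|\le48\,c(e)\ell_i$. ■

Define the **interference** of flow $j$ on flow $i$ as

$$a_{ij}=\Bigl(\sum_{e\in P_i\cap P_j}\frac{8\rho_j}{c(e)}\Bigr)\cdot\begin{cases}1,&j\in U_i,\\ L_j/\ell_i,&j\in D_i,\\ 0,&\text{otherwise.}\end{cases}$$

In particular, $a_{ii}=0$. Summing Lemma 3 over the links of $P_i$ yields

$$\sum_ja_{ij}y_j\le8(12+48)H=480H\qquad\text{for every }i. \tag{8}$$

### B. Rate Control

Call a set of flows **separated** if no link $e$ is used by two of its flows $i,j$ with $\rho_i>c(e)/2$ and $\rho_j\le c(e)/8$. Every subset of a separated set is separated.

**Lemma 4.** *Let $S$ be separated, and suppose that $\sum_{j\in S}a_{ij}\le1$ for every $i\in S$. Then a feasible control that satisfies all flows of $S$ can be computed in polynomial time.*

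*Proof:* For $i\in S$ and $e\in P_i$, let

$$Z_{i,e}(t)=\sum_{j\in S\cap D_i:\ e\in P_j,\ t\in I_j}\rho_j.$$

At time $t\in I_i$, send flow $i$ at rate $\rho_i$ if $Z_{i,e}(t)\le c(e)/8$ for all $e\in P_i$, and pause it otherwise. Flows outside $S$ are not sent. This control is constant on elementary intervals.

*Deadlines.* By Markov's inequality, the total time for which flow $i$ pauses is at most

$$\sum_{e\in P_i}\frac8{c(e)}\int Z_{i,e}(t)\,dt=\ell_i\sum_{j\in S\cap D_i}a_{ij}\le\ell_i.$$

Hence flow $i$ is satisfied.

*Capacities.* Fix $e$ and $t$. Let $Q$ be the set of flows being sent through $e$ at time $t$, and let $B=\sum_{i\in Q}\rho_i$. If $|Q|\le1$, then $B\le c(e)$, because $\rho_i\le c_i$. So assume that $|Q|\ge2$. For each $i\in Q$,

$$\sum_{j\in Q\cap U_i}\rho_j\le\frac{c(e)}8,\qquad\sum_{j\in Q\cap D_i}\rho_j\le\frac{c(e)}8. \tag{9}$$

The first inequality follows from $\sum_{j\in S}a_{ij}\le1$. The second holds because flow $i$ is not paused.

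Any two flows of $Q$ have intersecting lifespans, so one of them belongs to the set $U$ or the set $D$ of the other. By (9), some flow of $Q$ therefore has nominal rate at most $c(e)/8$. Since $S$ is separated, every flow of $Q$ has nominal rate at most $c(e)/2$. Charging each pair to the flow whose set $U$ or $D$ contains the other, we get

$$B^2\le\sum_{i\in Q}\rho_i^2+2\sum_{i\in Q}\rho_i\sum_{j\in Q\cap(U_i\cup D_i)}\rho_j\le\frac{c(e)}2B+2B\,\frac{c(e)}4=c(e)B.$$

Thus $B\le c(e)$. ■

### C. Selection of Flows

We apply the method of conditional expectations twice, in the following form. Suppose that a polynomial is affine in each variable separately. Starting at any point of the unit cube, we can move the coordinates to 0 or 1, one at a time, without decreasing its value. We call this **rounding** the point.

**Lemma 5.** *A separated set $F$ with $\sum_{i\in F}w_iy_i\ge\mathrm{LP}/(8\kappa)$ can be found in polynomial time.*

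*Proof:* Let $g_i=\lfloor\log_2\rho_i\rfloor$. Let $G_i$ consist of the integers $\lfloor\log_2c(e)\rfloor$ and $\lfloor\log_2c(e)\rfloor-1$ for all $e\in P_i$ with $\rho_i\le c(e)/8$. Then $|G_i|\le2\kappa$. Every member of $G_i$ is at least $g_i+2$, so $g_i\notin G_i$. Hence

$$\Psi(z)=\sum_iw_iy_i\,z_{g_i}\Bigl(1-\sum_{g\in G_i}z_g\Bigr)$$

is affine in each of its polynomially many variables. When all of them equal $1/(4\kappa)$, its value is at least $\mathrm{LP}/(8\kappa)$. Round this point to a binary vector $z$, and let

$$F=\{i:\ z_{g_i}=1\text{ and }z_g=0\text{ for all }g\in G_i\}.$$

A flow in $F$ contributes $w_iy_i$ to $\Psi(z)$, and any other flow contributes at most 0. This gives the weight bound.

Suppose that $i,j\in F$ both use $e$, with $\rho_i>c(e)/2$ and $\rho_j\le c(e)/8$. Since $\rho_i\le c(e)$, the integer $g_i$ is $\lfloor\log_2c(e)\rfloor$ or $\lfloor\log_2c(e)\rfloor-1$, so $g_i\in G_j$. Now $i\in F$ requires $z_{g_i}=1$, while $j\in F$ requires $z_{g_i}=0$. This contradiction shows that $F$ is separated. ■

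The second rounding uses the polynomial

$$\Phi(z)=\sum_{i\in F}w_iz_i\Bigl(1-\sum_{j\in F}a_{ij}z_j\Bigr),$$

which is affine in each variable because $a_{ii}=0$.

**Algorithm 1: Rounding of the strengthened relaxation**

1. Solve (5), and compute $\rho_i$, $\ell_i$, $U_i$, $D_i$ and $a_{ij}$.
2. Find the separated set $F$ of Lemma 5.
3. Round the point $z_i=y_i/(960H)$, $i\in F$, to a binary vector $z$ without decreasing $\Phi$.
4. Let $S=\{i\in F:\ z_i=1\text{ and }\sum_{j\in F}a_{ij}z_j\le1\}$.
5. Return the rate control of Lemma 4 for $S$.

*Proof of Proposition 2:* By (8), every parenthesis in $\Phi$ is at least $1/2$ at the starting point of step 3. After rounding, a flow in $S$ contributes at most $w_i$ to $\Phi(z)$, and any other flow contributes at most 0. With Lemma 5, this gives

$$\sum_{i\in S}w_i\ge\Phi(z)\ge\frac1{1920H}\sum_{i\in F}w_iy_i\ge\frac{\mathrm{LP}}{15360\,H\kappa}.$$

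The set $S$ is separated because $S\subseteq F$. For each $i\in S$ we have $\sum_{j\in S}a_{ij}\le\sum_{j\in F}a_{ij}z_j\le1$. By Lemma 4, all flows of $S$ are satisfied. Each core is a union of elementary intervals, so every step can be carried out exactly in polynomial time. ■

## V. Conclusion

For offline flow deadline scheduling with fixed routes, the best ratio of a deterministic polynomial-time algorithm is $\Theta(H\kappa)$, for all sufficiently large $H$ and all $\kappa\le H$, assuming P $\ne$ NP. It is $\Theta(H)$ for a bounded number of link speeds and $\Theta(H^2)$ for unrestricted capacities. The lower bound contains the inapproximability theorem of [1], since $H$ can be any large constant. The upper bound gives a constant ratio whenever routes have bounded length, as in multi-tier trees of fixed depth. We have not optimized the constants and make no claim about performance in practice. The leading constant, and the best ratios for small $H$, remain open.
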